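# A Fourth-Root Law for Randomized Sampling in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic regression with many more observations than predictors is often fitted on a reweighted random sample of the rows. We ask how well this recovers the full-data estimated probabilities when the sampling distribution is the best one possible. For every data set with $d$ predictors and a maximum likelihood estimate, we give a distribution for which $O(d\log d/\varepsilon^4)$ rows yield root-mean-square error $\varepsilon$. This bound involves neither a condition number nor the complexity measure $\mu$ that governs coresets for the logistic loss. On some data sets no distribution does better, so the worst-case error decays as the fourth root of the sample size. For error relative to the residual norm, the optimal size is $\Theta(\mu^2\log^2\mu\cdot d\log d/\varepsilon^4)$. In both cases, choosing the sample without seeing the labels costs exactly one more factor of $\mu$. We also show that the $O(d/\varepsilon^2)$ guarantee claimed for leverage scores by Chowdhury and Ramuhalli is false.

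## 1 Introduction

Logistic regression is the standard model for the probability of a binary outcome. Let $X\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $x_i^\top$, and let $y\in\{0,1\}^n$. The model gives label 1 the probability $p_i(\beta)=\sigma(x_i^\top\beta)$, where $\sigma(z)=1/(1+e^{-z})$. With $a_i=(2y_i-1)x_i$ and $\varphi(z)=\log(1+e^{-z})$, the negative log-likelihood is
$$F(\beta)=\sum_{i=1}^n\varphi(a_i^\top\beta).$$
We assume throughout that $F$ has a minimizer $\beta^*$. Write $L=F(\beta^*)$, and call $p^*=p(\beta^*)$ the vector of *estimated probabilities*. The absolute residuals $r_i=|y_i-p_i^*|$ satisfy the normal equations
$$\sum_i r_ia_i=0.\tag{1}$$

When $n\gg d$, one can draw $s$ indices independently from a distribution $\pi$ with positive entries. Row $i$ receives the weight $w_i=(\text{number of draws of }i)/(s\pi_i)$, and one minimizes $\hat F(\beta)=\sum_iw_i\varphi(a_i^\top\beta)$. For the resulting probabilities $\hat p$, we consider an absolute and a relative target:
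$$\|\hat p-p^*\|_2\le\varepsilon\sqrt n,\tag{2}$$
$$\|\hat p-p^*\|_2\le\varepsilon\|y-p^*\|_2.\tag{3}$$

Chowdhury and Ramuhalli [6] state that leverage scores achieve (3) on every data set with $s=O(d/\varepsilon^2)$. Remark 4 gives a counterexample. Their algorithm accepts any $\pi$, however, which raises two questions. *First, does every data set have some distribution that recovers the estimated probabilities from a sample whose size depends only on $d$ and $\varepsilon$, and how large must that sample be? Second, what is lost if the distribution must be chosen without the labels?*

### 1.1 Our Contribution

We answer both questions up to constant factors. Recall the complexity measure of Munteanu et al. [17],
$$\mu_y(X)=\sup_{\beta\ne0}\frac{\sum_i(a_i^\top\beta)_+}{\sum_i(a_i^\top\beta)_-}.$$
It is finite whenever $\beta^*$ exists, but it can be arbitrarily large. Over data sets with $\mu_y(X)\le\mu$ and unrestricted $n$, the optimal sample sizes are as follows.

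| $\pi$ may depend on | Absolute target (2) | Relative target (3) |
|---|---|---|
| $X$ and $y$ | $\Theta(d\log d/\varepsilon^4)$ | $\Theta(\mu^2\log^2\mu\cdot d\log d/\varepsilon^4)$ |
| $X$ only | $\Theta(\mu\, d\log d/\varepsilon^4)$ | $\Theta(\mu^3\log^2\mu\cdot d\log d/\varepsilon^4)$ |

The table holds for all $d\ge3$, $\mu\ge64$ and $\varepsilon\le10^{-3}$, at any sufficiently small constant failure probability.

The upper bounds follow from three structural conditions. For $\rho\in(0,1]^n$, let $\|\beta\|_\rho=\sum_i\rho_i|a_i^\top\beta|$. We require, for all $\beta\in\mathbb R^d$,
$$\Big|\sum_iw_ir_ia_i^\top\beta\Big|\le\eta\|\beta\|_\rho,\tag{4}$$
$$\sum_iw_i\rho_i(a_i^\top\beta)_-\ge\tfrac14\|\beta\|_\rho,\tag{5}$$
$$\|p(\beta)-p^*\|_2^2\le2\sum_iw_i(p_i(\beta)-p_i^*)^2+\zeta.\tag{6}$$

These conditions do not ask that $\hat F$ approximate $F$, and they can be met without any dependence on $\mu$. For (4) and (5), the reason is that by (1) the rows $r_ia_i$ have complexity measure exactly 1. For (6), the reason is that a row missed by the sample adds at most 1 to the squared error, however much it adds to the loss.

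Our main contributions are:

- **A guarantee for every data set.** Sampling by the Lewis weights of the residual-weighted rows, mixed with uniform sampling, achieves (2) with no dependence on $\mu$ (Theorem 2(a)).
- **A lower bound for every distribution.** Even for bounded $\mu$, no choice of $\pi$ improves the worst-case rate $(d\log d/s)^{1/4}$ (Theorem 3(a)).
- **The exact cost of hidden labels.** The second row of the table is attained by a quickly computable distribution. No estimator that chooses its labels in advance does better, and adaptive queries can save at most a factor $O(\log d)$ (Theorems 2(b) and 3(b)).

Like the optimal probabilities of [21], our distribution for the first row is defined through $\beta^*$. That row therefore describes what importance sampling can achieve. It does not give a fast algorithm.

### 1.2 Prior Work

In statistics, Fithian and Hastie [10] and Wang, Zhu and Ma [21] introduced sampling schemes that favor large residuals. Their analyses are asymptotic and give root-$s$ rates under regularity conditions. Song and Dai [19] give finite-sample bounds for the estimated probabilities, which involve a condition number. Theorem 3 shows that a root-$s$ rate cannot hold uniformly over data sets.

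A second line of work constructs coresets, which approximate $F$ everywhere within a factor $1\pm\eta$. Small coresets do not exist in general [17], and any such summary needs $\tilde\Omega(\mu d)$ bits [8]. Mai, Musco and Rao [14] mixed Lewis weights with uniform sampling to obtain $\tilde O(\mu^2d/\eta^2)$ rows. The best bound we know is $O(\mu d\eta^{-2}\log^3(\mu d/\eta))$, due to Munteanu and Omlor [15]. Combined with Pinsker's inequality and Lemma 7 below, it gives the upper bounds in the second row of our table with $\log^3(\mu d/\varepsilon)$ in place of $\log d$. We remove the extra logarithms and, in the first row, a factor of $\mu$. We know of no earlier lower bounds for targets (2) and (3). Regularized losses [1] and active learning in a correctly specified, bounded model [22] have been studied separately.

Several of our tools are borrowed. Lemma 5 is a form of the Lewis weight sampling theorem of Talagrand [20] and Cohen and Peng [7], used with contraction as in [5, 14, 18]. Treating the sampled gradient at the optimum separately from the nonnegative remainder appears in [4], and (4) is an analogue of the second structural condition of [6]. The information argument in Section 5.2 is the standard one for finding a best arm [3].

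### 1.3 Notations

We write $z_\pm=\max(\pm z,0)$, and $e_j$ for the $j$-th standard basis vector. Logarithms are natural. A vector $\rho$ is *balanced* if $\sum_i\rho_ia_i=0$. In that case
$$\sum_i\rho_i(a_i^\top\beta)_-=\tfrac12\|\beta\|_\rho.\tag{7}$$
For a rank-$d$ matrix $B$ with nonzero rows $b_i^\top$, the $\ell_1$ *Lewis weights* $\tau_i=\tau_i(B)$ are the unique positive numbers satisfying
$$\tau_i^2=b_i^\top G^{-1}b_i,\qquad G=\sum_jb_jb_j^\top/\tau_j.$$
They exist, sum to $d$, and do not depend on the signs of the rows [7].

## 2 Our Approach

### 2.1 Constructing the Sampling Probabilities

We use two distributions:
$$\pi_i^{\rm res}=\frac{\tau_i(\operatorname{diag}(r)X)}{2d}+\frac1{2n},\qquad \pi_i^{\rm lew}=\frac{\tau_i(X)}{2d}+\frac1{2n}.$$
The second does not involve $y$. Up to constants, it is the distribution of [14].

### 2.2 Main Algorithm

The algorithm is that of [6].

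> **Algorithm 1.** *Input:* $X$, $y$, $\pi$, $s$.
> 1. Draw $i_1,\dots,i_s$ independently from $\pi$ and form the weights $w_i$.
> 2. Compute $\hat\beta=\arg\min_\beta\hat F(\beta)$.
> 3. Return $\hat p=p(\hat\beta)$.

A run *succeeds* if $\hat F$ has a unique minimizer and $\hat p$ meets the target.

**Theorem 1.** *Suppose that (4)–(6) hold for some $\rho\in(0,1]^n$. Then $\hat F$ has a unique minimizer, and*
$$\|\hat p-p^*\|_2^2\le8\eta\hat F(\beta^*)+\zeta.$$

To treat both targets together, put $\Lambda=1$ for (2) and $\Lambda=\mu\log(2\mu)$ for (3). Let
$$s_0=\Lambda^2d\log(2d)/\varepsilon^4.$$

**Theorem 2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $\mu_y(X)\le\mu$ and $0<\varepsilon<1$, then Algorithm 1 succeeds with probability at least $1-\delta$ in each of these cases:*

*(a) $\pi=\pi^{\rm res}$ and $s\ge C_\delta s_0$;*

*(b) $\pi=\pi^{\rm lew}$ and $s\ge C_\delta\mu s_0$.*

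**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for either target and all $d\ge3$, $\mu\ge64$ and $0<\varepsilon\le10^{-3}$.*

*(a) There is a data set with $\mu_y(X)\le\mu$ on which Algorithm 1 fails with probability at least $c$, for every $\pi$ and every $s\le cs_0$.*

*(b) There is a matrix $X$ with the following property. Suppose that a randomized algorithm reads at most $s$ labels and outputs a vector $\hat p\in\mathbb R^n$. Suppose that it meets the target with probability at least $0.9$ for every $y$ with $\mu_y(X)\le\mu$. Then $s\ge c\mu s_0/\log(2d)$. If its queries are chosen in advance, then $s\ge c\mu s_0$.*

**Remark 4 (leverage scores).** Let $d=1$. Take $N$ rows equal to 1 with label 1, and three rows equal to $N/6$ with labels $0,0,1$. Then $\mu_y(X)=7/2$. The normal equation is
$$\sigma(-\beta)=\big(3\sigma(N\beta/6)-1\big)/6,$$
so $p_i^*\to2/3$ on the small rows as $N\to\infty$.

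The small rows have total leverage at most $12/N$. If $s=o(N)$, leverage score sampling misses all of them with probability $1-o(1)$. Then either $\hat\beta$ does not exist or $|\hat\beta|\le6\log(s)/N$. In the latter case $\hat p_i\to1/2$ on the small rows, and
$$\|\hat p-p^*\|_2/\|y-p^*\|_2\to1/2.$$
The faulty step in [6] is in Lemma 5 of the extended version. It takes $\min_{z\ne0}\|U^\top z\|_2/\|z\|_2$ to be 1 for an $n\times d$ matrix $U$ with orthonormal columns. For $n>d$ this minimum is 0.

## 3 Proof of Theorem 1

Since $\varphi(z)\ge z_-$ and $\rho_i\le1$, condition (5) gives $\hat F(\beta)\ge\|\beta\|_\rho/4$. It also shows that the sampled rows span $\mathbb R^d$. Hence $\hat F$ is coercive and strictly convex, and its unique minimizer satisfies
$$\|\hat\beta-\beta^*\|_\rho\le4\hat F(\hat\beta)+4\hat F(\beta^*)\le8\hat F(\beta^*).$$

Let $\operatorname{kl}$ denote the relative entropy between Bernoulli distributions. A direct computation and Pinsker's inequality give
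$$\varphi(z)-\varphi(z^*)+\sigma(-z^*)(z-z^*)=\operatorname{kl}\big(\sigma(z^*)\,\|\,\sigma(z)\big)\ge2\big(\sigma(z)-\sigma(z^*)\big)^2.$$
Take $z=a_i^\top\hat\beta$ and $z^*=a_i^\top\beta^*$, so that $\sigma(-z^*)=r_i$. Summing with weights $w_i$ and using (4),
$$2\sum_iw_i(\hat p_i-p_i^*)^2\le\hat F(\hat\beta)-\hat F(\beta^*)+\sum_iw_ir_ia_i^\top(\hat\beta-\beta^*)\le8\eta\hat F(\beta^*).$$
Condition (6) completes the proof. ∎

## 4 Satisfying the Structural Conditions

The first lemma handles (4) and (5). Appendix A gives a short proof.

**Lemma 5.** *Suppose that $s\pi_i\ge K\tau_i(B)$ for all $i$, where $K\ge\log(2d)$. Let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi_i(0)=0$. Then*
$$\mathbb E\sup_{\|B\beta\|_1=1}\Big|\sum_i(w_i-1)\phi_i(b_i^\top\beta)\Big|\le8\sqrt{\log(2d)/K}.$$

The uniform part of the distribution handles (6).

**Lemma 6.** *If $\pi_i\ge1/(2n)$ for all $i$ and $s\ge d$, then*
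$$\mathbb E\sup_\beta\sum_i(1-2w_i)(p_i(\beta)-p_i^*)^2=O\Big(\frac{nd\log(es/d)}s\Big).$$

*Proof.* Put $f_\beta(i)=(p_i(\beta)-p_i^*)^2/\pi_i\in[0,2n]$, and let $\hat\pi$ be the empirical distribution of the draws. The sum in the statement equals
$$\int_0^{2n}\big[\pi(f_\beta>t)-2\hat\pi(f_\beta>t)\big]\,dt.$$
For fixed $t$, the set $\{f_\beta>t\}$ has the form $\{i:x_i^\top\beta>u_i\}\cup\{i:x_i^\top\beta<l_i\}$, with thresholds that do not depend on $\beta$. Each of these two families has VC dimension at most $d$. The sets $E=\{f_\beta>t\}$ therefore have at most $\Gamma=(2es/d)^{2d}$ traces on $2s$ points.

Vapnik's relative deviation inequality [2] states that, with probability at least $1-4\Gamma e^{-sv/4}$, all these sets satisfy $\pi(E)-\hat\pi(E)\le\sqrt{v\pi(E)}$. This implies $\pi(E)-2\hat\pi(E)\le v$. Hence the supremum of the integrand has expectation at most $4(\log(4\Gamma)+1)/s$. Integrating over $t$ proves the lemma. ∎

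The next lemma relates $\mu$ to the loss and the residuals. Part (a) is the analogue of Hoffman's circulation theorem. The lower bound on $L$ in the proof of (b) is known up to constants [16].

**Lemma 7.** *(a) We have $\mu_y(X)\le\mu$ if and only if some $v\in[1/\mu,1]^n$ is balanced.*

*(b) In that case, $n\le4\mu^2\|r\|_2^2$ and $L\le2\mu\log(2e\mu)\|r\|_2^2$.*

*Proof.* (a) By separation, a balanced $v$ exists if and only if, for every $\beta$,
$$0\ge\min_{v\in[1/\mu,1]^n}\sum_iv_ia_i^\top\beta=\frac1\mu\sum_i(a_i^\top\beta)_+-\sum_i(a_i^\top\beta)_-.$$

(b) Let $H$ be the binary entropy. Then $\varphi(z)=\max_{u\in[0,1]}(H(u)-uz)$, with the maximum at $u=\sigma(-z)$. Let $\bar r$ be the mean of the $r_i$. Since $v/2$ and $r$ are balanced,
$$nH\big(\tfrac1{2\mu}\big)\le\sum_iH(v_i/2)\le L=\sum_iH(r_i)\le nH(\bar r).$$
Thus $\bar r\ge1/(2\mu)$. Both claims now follow from $\|r\|_2^2\ge n\bar r^2$ and $H(\bar r)\le\bar r\log(e/\bar r)$. ∎

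Finally, we compare Lewis weights before and after rescaling the rows.

**Lemma 8.** *If $\rho\in[\rho_0,1]^n$ with $\rho_0>0$, then $\tau_i(\operatorname{diag}(\rho)X)\le\tau_i(X)/\rho_0$.*

*Proof.* Let $\tau,G$ belong to $X$, and let $\tau',G'$ belong to $\operatorname{diag}(\rho)X$. Put $\kappa=\max_i\tau_i'/(\rho_i\tau_i)$. Then
$$G'=\sum_j\rho_j^2x_jx_j^\top/\tau_j'\succeq(\rho_0/\kappa)G.$$
Hence $(\tau_i')^2\le\rho_i^2\tau_i^2\kappa/\rho_0$ for every $i$. This gives $\kappa^2\le\kappa/\rho_0$, so $\kappa\le1/\rho_0$. ∎

### 4.1 Sample Complexity

**Proof of Theorem 2.** In case (a), take $\rho=r$ and $K=s/(2d)$. In case (b), take $\rho=(r+v)/2\in[1/(2\mu),1]^n$, with $v$ from Lemma 7, and $K=s/(4\mu d)$.

In both cases $\rho$ is balanced and $\rho\ge r/2$. The matrix $B$ with rows $\rho_ia_i^\top$ satisfies $s\pi_i\ge K\tau_i(B)$, by Lemma 8 in case (b). Moreover,
$$\omega:=\sqrt{\log(2d)/K}\le2\varepsilon^2/(\Lambda\sqrt{C_\delta}),$$
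which is at most $\delta/128$ when $C_\delta$ is large.

By Markov's inequality, each of the following holds with probability at least $1-\delta/4$.

- Condition (4) holds with $\eta=64\omega/\delta$. Use (1) and Lemma 5 with $\phi_i(z)=r_iz/(2\rho_i)$.
- Condition (5) holds. Use (7) and Lemma 5 with $\phi_i(z)=z_-$.
- Condition (6) holds with $\zeta=O(nd\log(es/d)/(\delta s))$. Use Lemma 6, whose supremum is nonnegative.
- We have $\hat F(\beta^*)\le4L/\delta$, since $\mathbb E\hat F(\beta^*)=L$.

On the intersection of these events, Theorem 1 gives
$$\|\hat p-p^*\|_2^2=O\Big(\frac{\omega L}{\delta^2}+\frac{nd\log(es/d)}{\delta s}\Big).\tag{8}$$

Put $D=n$ for target (2) and $D=\|r\|_2^2$ for target (3). The bound $L\le F(0)\le n$ and Lemma 7 show that, for both targets,
$$L=O(\Lambda D),\qquad n\log(e\Lambda^2)/\Lambda^2=O(D).$$
The first term of (8) is therefore $O(\varepsilon^2D/(\delta^2\sqrt{C_\delta}))$.

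For the second term, note that $\log(ex)/x$ decreases for $x\ge1$, that $s/d\ge C_\delta\Lambda^2/(2\varepsilon^4)$, and that $\varepsilon^2\log(1/\varepsilon)$ is bounded. This term is thus $O(\varepsilon^2D\log(C_\delta)/(\delta C_\delta))$. For large $C_\delta$, the two terms sum to at most $\varepsilon^2D$. ∎

**Running Time.** Constant-factor approximations to the Lewis weights change only $C_\delta$. They can be computed in $\tilde O(\operatorname{nnz}(X)+d^3)$ time [7]. In case (b), it then remains to solve one logistic regression on $s$ rows and to evaluate $X\hat\beta$.

## 5 Lower Bounds

A misclassified row with a very large logit contributes an almost linear term to $F$. It adds sampling noise to the gradient and almost no curvature. We use such rows to make $F$ nearly flat on a simplex. Other rows record the position in the simplex through changes of order $\varepsilon$ in their probabilities, and these changes affect the loss only at order $\varepsilon^2$. Recovering the probabilities then requires comparing $d$ slopes to accuracy of order $\varepsilon^2$.

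**Data sets.** Put $\theta=1/\lfloor\mu/4\rfloor\le1/16$. Let $q=1/16$ for target (2) and $q=\theta$ for target (3). Set
$$T=\log(1/q),\qquad\gamma=400\varepsilon/T,\qquad\alpha=q\gamma^2T.$$
Then $q\gamma\le0.01$, $\alpha\le0.004$, and $\alpha=\Theta(\varepsilon^2/\Lambda)$.

Fix an integer $m$, scale factors $\kappa_1,\dots,\kappa_d$, and a finite set $\mathcal H\subset[-1,1]^d$ with mean $\bar h$. There are three kinds of rows.

- There are $N$ *anchors*, each equal to $(1,\dots,1)$, with label 1.
- There are $P=q^2N$ *probes*, with label 1, divided equally among the vectors $\gamma h$ for $h\in\mathcal H$.
- For each $j\le d$, there is a group of $m$ *heavy rows* equal to $\kappa_jMe_j$, where $M=qN/(\theta m)$. A fraction $\theta_j$ of them have label 0, and the rest have label 1.

We let $N\to\infty$ through multiples of $|\mathcal H|/q^2$, with the other parameters fixed. All $o(1)$ terms refer to this limit. Define
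$$c_j=\kappa_j\theta_j/\theta-q\gamma\bar h_j/2.$$

**Lemma 9.** *Suppose that all $\kappa_j$ and $\theta_j/\theta$ lie in $[0.9,1.1]$. Suppose also that, for some $J$, we have $c_j\ge c_J+3\alpha$ for all $j\ne J$. Then for large $N$:*

*(a) $\mu_y(X)\le\mu$;*

*(b) $\beta^*=te_J+o(1)$, where $\sigma(\gamma t)\ge1/2+60\varepsilon$;*

*(c) the target implies $\|\hat p-p^*\|_2\le20\varepsilon\sqrt P$.*

*Proof.* (a) Give weight $q/4$ to anchors and probes, weight 1 to heavy rows with label 0, and weight $v_j$ to the other heavy rows of group $j$. These weights are balanced when
$$\frac{(1-\theta_j)v_j}\theta=\frac{\theta_j}\theta-\frac{1+q^2\gamma\bar h_j}{4\kappa_j}.$$
The right side lies in $[0.6,1.1]$, so all weights lie in $[\theta/4,1]$. Lemma 7 gives $\mu_y(X)\le4/\theta\le\mu$.

(b) Let $t=\sum_j\beta_j^*$. After division by $qN$, the $j$-th normal equation is
$$\frac{\sigma(-t)}q+\frac{\kappa_j\sigma(-\kappa_jM\beta_j^*)}\theta=c_j+g_j,\qquad g_j=q\gamma\,\mathbb E_{h\in\mathcal H}\Big[h_j\big(\sigma(\gamma h^\top\beta^*)-\tfrac12\big)\Big].\tag{9}$$
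The right side lies in $[1/2,3/2]$. This forces $\beta_j^*>0$ for every $j$. It also gives $\sigma(-t)\le3q/2$, and hence $t\ge T-\log2\ge3T/4$.

The largest coordinate of $\beta^*$ is at least $t/d$, so for that coordinate the second term of (9) is $o(1)$. Thus $\sigma(-t)\ge q/4$, and $t\le T+\log4\le3T/2$. It follows that $|g_j|\le q\gamma^2t/4\le\alpha$ for all $j$.

For $j\ne J$, subtract equation $J$ from equation $j$. The second term of equation $j$ is then seen to be at least $\alpha$, so $\beta_j^*=o(1)$. Finally, $300\varepsilon\le\gamma t\le1$, and $\sigma(z)\ge1/2+z/5$ on $[0,1]$.

(c) For target (2), we have $n=257P+dm$. For target (3), we have $\|r\|_2^2\le N(3q/2)^2+P+dm$. Both are at most $400P$ for large $N$. ∎

### 5.1 Proof of Theorem 3(a)

We need three binomial estimates, proved in Appendix B.

**Lemma 10.** *Let $Z\sim\operatorname{Bin}(k,\nu)$ with $0<\nu<1$, and let $\lambda=k\nu$.*

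*(a) $\mathbb P(Z=0\text{ or }Z\ge\lambda)\ge1/4$.*

*(b) $\mathbb P(Z\in\{0,k\}\text{ or }Z\le\lambda-1)\ge1/44$.*

*(c) If $\nu\le1/2$ and $0<u<1$, then $\mathbb P(Z\le(1-u)\lambda)\ge e^{-2u^2\lambda}/16$.*

We also use Feige's inequality [9]: a sum of $k$ independent nonnegative variables of mean 1 is less than $k+1$ with probability at least $1/13$.

Take $m=1/\theta$, with exactly one label 0 in each heavy group. Take $\mathcal H=\{e_1\}$, $\kappa_1=1-3\alpha+q\gamma/2$, and $\kappa_j=1$ for $j\ge2$. Then $c_1=1-3\alpha$ and $c_j=1$ for $j\ge2$, so Lemma 9 applies with $J=1$. Fix any $\pi$ and any
$$s\le\frac{d\log d}{100\alpha^2}=\Theta(s_0).$$

Let $W_j$ be the weight of the row with label 0 in group $j$. Let $W_A$ and $W_P$ be the average weights of the anchors and of the probes. Let $W'$ be the total weight of the rows with label 1 in group 1.

**Two events that force failure.** If $W_1=0$, then $\hat F$ is nonincreasing in $\beta_1$ and has no unique minimizer. The run also fails if
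$$W_1\ge\max(1,W_P),\qquad\min_{j\ge2}W_j\le1-5\alpha,\qquad W'\le M.\tag{10}$$

To see this, suppose that the run succeeds. Lemma 9(b,c) gives $\sigma(\gamma\hat\beta_1)\ge1/2+39\varepsilon$, so $\hat\beta_1\ge156\varepsilon/\gamma\ge1$. Put $Q=W_A\sigma(-\sum_j\hat\beta_j)/q$. For $j\ge2$, the $j$-th sampled normal equation implies $Q\le W_j$. The first one reads
$$Q=\kappa_1W_1\sigma(\kappa_1M\hat\beta_1)-\kappa_1W'\sigma(-\kappa_1M\hat\beta_1)-q\gamma W_P\,\sigma(-\gamma\hat\beta_1).$$
Under (10), this is at least $1-3\alpha-o(1)$, uniformly in $\pi$ and $s$. That contradicts $Q\le1-5\alpha$.

**The first inequality of (10).** Let $I$ consist of the probes and the row with label 0 in group 1. Let $k$ count the draws in $I$, and let $k_P$ count the draws of probes. Write $\pi_P$ for the total probability of the probes, and put $\nu=\pi_P/\pi(I)$.

By Lemma 10(a), with probability at least $1/4$ either $k=0$ or $k\ge s\pi(I)$. If $k=0$, then $W_1=0$. Otherwise, condition on $k$. By Lemma 10(b), with probability at least $1/44$ one of the following occurs.

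- $k_P=k$. Then $W_1=0$.
- $k_P=0$. Then $W_P=0$ and $W_1\ge1$.
- $1\le k_P\le k\nu-1$. Then $W_1\ge k/(s\pi(I))\ge1$.

In the last case, conditional on $k_P$, the quantity $s\pi_PW_P$ is a sum of $k_P$ independent variables $\pi_P/(P\pi_i)$, each of mean 1. By Feige's inequality, with probability at least $1/13$,
$$W_P\le\frac{k_P+1}{s\pi_P}\le\frac k{s\pi(I)}\le W_1.$$
Therefore, with probability at least $1/(4\cdot44\cdot13)$, either $W_1=0$, or both $k\ge s\pi(I)$ and $W_1\ge\max(1,W_P)$.

**The remaining inequalities.** Condition on the draws in $I$, with $k\ge s\pi(I)$. The other $s-k$ draws are independent, with law $\pi$ conditioned on the complement of $I$. For $j\ge2$, let $\nu_j$ be the conditional probability of the row with label 0 in group $j$. Its count is binomial, and its mean $(s-k)\nu_j$ is at most its unconditional mean.

The $\lfloor d/2\rfloor$ smallest $\nu_j$ are at most $1/\lceil d/2\rceil\le\min(1/2,2/d)$. For each of these indices, Lemma 10(c) shows that $W_j\le1-5\alpha$ has conditional probability at least
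$$\tfrac1{16}e^{-100\alpha^2s/d}\ge\frac1{16d}.$$
Multinomial counts are negatively associated [12], so the probability that they all exceed given thresholds is at most the product of the individual probabilities. The second inequality of (10) thus has conditional probability at least $1-e^{-1/48}\ge1/50$.

Finally, $\mathbb P(W'>M)\le m/M=o(1)$ by Markov's inequality. The run fails with probability at least $(4\cdot44\cdot13\cdot50)^{-1}-o(1)$. ∎

**Remark 11.** The proof uses only that $\pi$ is constant on the rows with label 0 within each group. It therefore applies with $m$ an arbitrarily large multiple of $1/\theta$, provided that $\pi$ treats identical observations alike and $W_j$ denotes their average weight. In particular, the lower bound is not caused by drawing the same heavy row repeatedly.

### 5.2 Proof of Theorem 3(b)

Take all $\kappa_j=1$ and $\mathcal H=\{-1,1\}^d$. Choose $J$ uniformly from $\{1,\dots,d\}$. Label the heavy rows independently, using label 0 with probability $(1-5\alpha)\theta$ in group $J$ and with probability $\theta$ elsewhere. The matrix $X$ does not depend on $J$.

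Choose $m$ so large that, with probability at least $0.99$, every $\theta_j/\theta$ is within $\alpha$ of its mean. Lemma 9 applies on this event. There are finitely many labelings of the heavy rows, so one large $N$ serves for all of them.

**The probabilities reveal $J$.** For $p\in\mathbb R^n$, let $C_j(p)$ be the average of $h_jp_i$ over the probes, where $x_i=\gamma h$. Lemma 9(b) gives
$$C_J(p^*)\ge60\varepsilon-o(1),\qquad C_j(p^*)=o(1)\quad(j\ne J).$$
If $\hat p$ meets the target, then Lemma 9(c) and Cauchy–Schwarz give $|C_j(\hat p)-C_j(p^*)|\le20\varepsilon$ for all $j$. Hence $\arg\max_jC_j(\hat p)$ equals $J$ with probability at least $0.89$.

**Finding $J$ needs many labels.** Fix the algorithm's random choices so that this success probability is retained, and assume that it never repeats a query. Let $\mathbb P_j$ be the law of its observations when $J=j$. Let $\mathbb P_0$ be the law when every group has rate $\theta$. Let $s_j$ count its queries in group $j$.

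The inequality $\operatorname{kl}(a\|b)\le(a-b)^2/(b(1-b))$ bounds the divergence between the two label distributions, in either direction, by $30\theta\alpha^2$. By the chain rule,
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le30\theta\alpha^2\,\mathbb E_0s_j.$$
Applying Pinsker's inequality and averaging over $j$ gives
$$0.89\le\frac1d+\sqrt{15\theta\alpha^2s/d}.$$
Thus $s=\Omega(d/(\theta\alpha^2))=\Omega(\mu s_0/\log(2d))$.

If the queries are chosen in advance, then the $s_j$ are constants. The mutual information between $J$ and the observations is at most
$$\frac1d\sum_j\operatorname{KL}(\mathbb P_j\|\mathbb P_0)\le30\theta\alpha^2s/d.$$
By Fano's inequality, it is at least $0.89\log d-\log2\ge\frac14\log d$. Hence $s=\Omega(d\log d/(\theta\alpha^2))=\Omega(\mu s_0)$. ∎

## 6 Conclusion and Future Work

Every logistic regression with a maximum likelihood estimate has a sampling distribution that recovers its estimated probabilities with root-mean-square error $O((d\log d/s)^{1/4})$. This rate is optimal in the worst case. The measure $\mu$ enters only when the error is compared with the residual norm or when the labels are hidden, and we have determined its effect in each case.

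We have left three questions unanswered. For adaptive label queries, our bounds differ by a factor of $\log d$. We do not know how quickly a distribution as good as $\pi^{\rm res}$ can be computed. Finally, our hard data sets contain very large logits, and it would be useful to know how the optimal rate changes under a bound on $\|X\beta^*\|_\infty$.

## A Proof of Lemma 5

Change coordinates so that $G=I$. Then $b_i=\tau_iu_i$ for unit vectors $u_i$ with $\sum_i\tau_iu_iu_i^\top=I$. Let $\chi_1,\dots,\chi_s$ be independent uniform signs. Symmetrization and the contraction inequality [13, Theorem 4.12] each cost a factor of 2. They bound the expectation in the lemma by
$$4\,\mathbb E\sup_{\|B\beta\|_1=1}\xi^\top\beta,\qquad\xi=\sum_{l=1}^s\frac{\chi_lb_{i_l}}{s\pi_{i_l}}.$$

If $\|B\beta\|_1=1$, then $\|\beta\|_2^2=\sum_i\tau_i(u_i^\top\beta)^2\le\|\beta\|_2$, so $\|\beta\|_2\le1$. The numbers $z_i=\tau_i|u_i^\top\beta|$ therefore form a probability vector with $z_i\le\tau_i$. By Jensen's inequality, for every $\lambda>0$,
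$$\xi^\top\beta=\sum_i\tau_i(u_i^\top\xi)(u_i^\top\beta)\le\sum_iz_i|u_i^\top\xi|\le\frac1\lambda\log\sum_i\tau_ie^{\lambda|u_i^\top\xi|}.$$
The right side does not depend on $\beta$.

For a unit vector $u$, the variable $u^\top\xi$ is a sum of independent centered terms, each bounded by $1/K$. Its variance is
$$\sum_i\frac{\tau_i^2(u^\top u_i)^2}{s\pi_i}\le\frac1K.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda|u^\top\xi|}\le2e^{\lambda^2/K}$ whenever $\lambda\le K$. A second use of Jensen's inequality gives
$$\mathbb E\sup_{\|B\beta\|_1=1}\xi^\top\beta\le\frac{\log(2d)}\lambda+\frac\lambda K.$$
Take $\lambda=\sqrt{K\log(2d)}$. ∎

## B Proof of Lemma 10

Greenberg and Mohri [11] prove that a binomial variable with mean greater than 1 is at least its mean with probability greater than $1/4$. If $\lambda\le1$, the event in (a) is certain. This proves (a).

Now let $0<\nu'<\nu$ with $k(1-\nu')>1$, and let $Z'\sim\operatorname{Bin}(k,\nu')$. Applying the same result to $k-Z'$ gives $\mathbb P(Z'\le k\nu')\ge1/4$. Under the law of $Z$, the likelihood ratio of $Z'$ to $Z$ has second moment
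$$\Big(1+\frac{(\nu-\nu')^2}{\nu(1-\nu)}\Big)^k.$$
By Cauchy–Schwarz,
$$\mathbb P(Z\le k\nu')\ge\frac1{16}\exp\Big(-\frac{k(\nu-\nu')^2}{\nu(1-\nu)}\Big).\tag{11}$$

For (b), suppose first that $k\min(\nu,1-\nu)\le2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\mathbb P(Z\in\{0,k\})\ge1/16$. Otherwise $k\nu(1-\nu)>1$, and (11) with $\nu'=\nu-1/k$ gives probability at least $1/(16e)>1/44$.

For (c), apply (11) with $\nu'=(1-u)\nu$ when $k\ge2$. When $k\le1$, we have $\mathbb P(Z=0)\ge1/2$. ∎
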